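# Facial exposedness of completely positive cones over semialgebraic and smooth cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every face of the completely positive cone over a second-order cone is exposed. We determine how far this property extends among proper cones of dimension $n\ge5$ that are semialgebraic or smooth. A semialgebraic cone has it if and only if it is obtained from a possibly degenerate second-order cone by removing finitely many disjoint caps. A cone whose boundary is $C^\infty$ away from the origin has it if and only if it is linearly isomorphic to the second-order cone. The first statement fails for $n=4$ and the second for $n=3$.

## 1 Introduction

A closed cone $K\subseteq\mathbb R^n$ determines two mutually dual cones in the space $\mathbb S^n$ of symmetric matrices, the *copositive cone* and the *completely positive cone*:
$$\mathcal{COP}(K):=\{Q\in\mathbb S^n\mid x^\top Qx\ge0\text{ for all }x\in K\},\qquad \mathcal{CP}(K):=\operatorname{conv}\{xx^\top\mid x\in K\}.$$
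They turn nonconvex quadratic problems over $K$ into conic linear problems. Facial exposedness is a basic regularity property for such problems. It is necessary for niceness and amenability, which underlie extended duals and error bounds [5].

Nishijima and Lourenço [8] classified the faces of both cones when $K$ is the second-order cone $\mathbb L^n:=\{x\mid x_1\ge\|x_{2:n}\|\}$. All faces of $\mathcal{CP}(\mathbb L^n)$ are exposed. They also examined which of their conclusions survive for other cones, and proved that for every $K$ the extreme rays of $\mathcal{CP}(K)$ and the faces given by linear sections of $K$ are exposed.

Zhang [14] showed that $\mathcal{CP}(\mathbb R^n_+)$ has non-exposed faces for $n\ge5$. The most general result known to us is Nishijima's recent classification for symmetric cones [7]: in dimension $n\ge5$, only $\mathbb L^n$ and $\mathbb R_+\times\mathbb L^{n-1}$ give facially exposed completely positive cones. Its proof uses the classification of Euclidean Jordan algebras. Further positive examples follow from the exact semidefinite relaxations of Sturm and Zhang [13] and Burer and Yang [3] for a ball with non-intersecting linear cuts. We call the corresponding cones, including degenerate ones, *trimmed second-order cones*.

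In this paper, we prove the following for proper cones $K\subseteq\mathbb R^n$ with $n\ge5$.

1. If $K$ is semialgebraic, then $\mathcal{CP}(K)$ is facially exposed if and only if $K$ is a trimmed second-order cone (Theorem 6.2). This decides the question for all polyhedral, homogeneous, spectrahedral and hyperbolicity cones in these dimensions. The new part is necessity.
2. If $\partial K\setminus\{0\}$ is a $C^\infty$ hypersurface, then $\mathcal{CP}(K)$ is facially exposed if and only if $K$ is linearly isomorphic to $\mathbb L^n$ (Theorem 5.4). The argument is local, and it also settles the $p$-norm cones (Example 7.2).
3. The cones $K$ with facially exposed $\mathcal{CP}(K)$ form a nowhere dense set (Corollary 7.1).

As in [7, 14], non-exposed faces arise because a copositive form satisfies first-order conditions at its zeros. To use this without a formula for $K$, we find configurations of zeros that persist under perturbation. We then rescale $K$ near its boundary, in the manner of Benzécri [1], until one of them appears.

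Section 2 collects preliminaries, and Section 3 treats trimmed second-order cones. Section 4 develops the obstructions to facial exposedness. Section 5 applies them to the curved parts of the boundary, and Section 6 completes the classification. Section 7 gives consequences and low-dimensional counterexamples.

## 2 Preliminaries

### 2.1 Notation

A *quadratic* is a real polynomial of degree at most $2$. We write $\partial_e$ for the derivative in the direction $e$. For a subspace $V$, we write $\mathbb S_+(V)$ for the positive semidefinite matrices with range in $V$.

Closed sets converge in the sense of Painlevé and Kuratowski [12, Chapter 4]. If closed convex sets $C_k$ converge to $C$ and an affine subspace $\Pi$ meets $\operatorname{int}C$, then $C_k\cap\Pi\to C\cap\Pi$. If this limit is compact, the sets $C_k\cap\Pi$ are eventually uniformly bounded.

We use the standard facts on dimension, generic smoothness and triangulation of semialgebraic sets [2]. In particular, a closed semialgebraic subset of codimension at least $2$ does not disconnect a connected semialgebraic topological manifold.

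### 2.2 Cones and their boundaries

A cone is *proper* if it is closed, convex and pointed and has nonempty interior. A *facet* is a face of dimension $n-1$. A *slice* of a proper cone $K$ is a set $D=K\cap\Pi$ with nonempty interior in $\Pi$, where $\Pi$ is an affine subspace missing the origin. If $D$ is compact, then $K\cap\operatorname{span}\Pi=\mathbb R_+D$. Conversely, a closed convex set $D\subseteq\mathbb R^d$ with nonempty interior and no lines defines the proper cone $\widehat D:=\operatorname{cl}\mathbb R_+(\{1\}\times D)$.

A *quadratic cone of rank $r$*, where $3\le r\le n$, is an image $L$ of $\mathbb L^r\times\mathbb R^{n-r}$ under an invertible linear map. We have $L\cup(-L)=\{x\mid x^\top Jx\ge0\}$ for a matrix $J$ with one positive and $r-1$ negative eigenvalues. A *trimmed second-order cone* is a proper cone
$$K=L\cap\{x\mid a_i^\top x\ge0,\ i=1,\dots,m\},\qquad m\ge0,\tag{2.1}$$
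where $L$ is a quadratic cone, each $a_i^\perp$ meets $\operatorname{int}L$, and the *caps* $L\cap\{x\mid a_i^\top x<0\}$ are nonempty and pairwise disjoint. Examples are $\mathbb L^n$, $\mathbb R_+\times\mathbb L^{n-1}$, and the cone over the product of a ball and an interval.

A *piece of rank $\rho$* of a proper cone $K$ is a connected, relatively open subset of $\partial K$ that is a $C^\infty$ hypersurface whose second fundamental form has constant rank $\rho$. Necessarily $\rho\le n-2$.

We need the classical theorem of Maschke, Pick and Berwald. Its hypothesis says that the affine cubic form of the graph vanishes.

**Theorem 2.1** ([9, Theorem II.4.5]). *Let $\varphi$ be a $C^\infty$ function with positive definite Hessian on a connected open subset of $\mathbb R^\rho$, where $\rho\ge2$. Suppose that at every point the cubic term of the Taylor expansion of $\varphi$ is divisible by the quadratic term. Then the graph of $\varphi$ lies in a nondegenerate quadric.*

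### 2.3 Completely positive cones

We call a proper cone $K$ *CP-exposed* if all faces of $\mathcal{CP}(K)$ are exposed. For every subspace $V$, the cone $\mathcal{CP}(K\cap V)$ is a face of $\mathcal{CP}(K)$ [8, Proposition 5.4]. Hence linear sections of CP-exposed cones are CP-exposed in their spans.

We call a proper cone *admissible* if it is a limit of CP-exposed cones. Admissibility is preserved by linear isomorphisms, by sections that meet the interior, and by limits that are proper.

We apply both terms to a set $D$ when they hold for $\widehat D$. Since $D_k\to D$ implies $\widehat D_k\to\widehat D$, the same permanence properties hold for sets. Compact slices of a CP-exposed cone are CP-exposed.

Expanding $(x+ty)^\top Q(x+ty)\ge0$ for $y\in K$ and small $t>0$ gives the first-order condition
$$Q\in\mathcal{COP}(K),\quad x\in K,\quad x^\top Qx=0\quad\Longrightarrow\quad Qx\in K^*\cap x^\perp.\tag{2.2}$$

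**Lemma 2.2.** *Let $D$ be a compact slice of a CP-exposed cone $K$. Let $q$ be a quadratic that is nonnegative on $D$, with zero set $Z\subseteq D$, and let $p$ be a quadratic that is nonnegative on $Z$. Then some $Q\in\mathcal{COP}(K)$ has as its zero set in $K$ the cone generated by $Z':=Z\cap\{p=0\}$.*

*Proof.* Each of $\mathcal{CP}(\mathbb R_+Z')\subseteq\mathcal{CP}(\mathbb R_+Z)\subseteq\mathcal{CP}(\mathbb R_+D)\subseteq\mathcal{CP}(K)$ is a face of the next. Let $Q$ expose the first in the last. As $K$ is pointed, $x\in K$ satisfies $xx^\top\in\mathcal{CP}(\mathbb R_+Z')$ exactly when $x\in\mathbb R_+Z'$. ∎

The next lemma shows that finitely many zeros survive a perturbation. Let $T_k\subseteq\mathbb R^d$ be uniformly bounded compact sets, and let $g_k$ be continuous on $T_k$. We say that $(T_k,g_k)$ *concentrates at* $x_1,\dots,x_m$ if the following hold.

- (a) If $y_k\in T_k$ converges to $y$ along a subsequence, then $\liminf g_k(y_k)\ge0$ along it, with strict inequality unless $y\in\{x_1,\dots,x_m\}$.
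- (b) Each $x_i$ is the limit of points $y_k\in T_k$ with $g_k(y_k)\to0$.

**Lemma 2.3.** *Suppose that $(T_k,g_k)$ concentrates at $m\le5$ distinct points $x_1,\dots,x_m$, no three collinear. Then there are quadratics $r_k\to0$ such that $g_k+r_k\ge0$ on $T_k$ for large $k$, and the zero set of $g_k+r_k$ in $T_k$ converges to $\{x_1,\dots,x_m\}$.*

*Proof.* Products of two affine functions give quadratics $p_j$ with $p_j(x_i)=\delta_{ij}$. Choose disjoint closed balls $N_i$ around the $x_i$ on which $\sum_j|p_j-\delta_{ij}|\le1/2$. For large $k$ and $t\in\mathbb R^m$, put
$$\Phi_k(t)_i:=\min_{T_k\cap N_i}\Big(g_k+\sum_jt_jp_j\Big).$$
The map $t\mapsto t-\Phi_k(t)$ is a $1/2$-contraction in the maximum norm. Its fixed point $t^k$ satisfies $\Phi_k(t^k)=0$ and $\|t^k\|_\infty\le2\|\Phi_k(0)\|_\infty\to0$. Take $r_k:=\sum_jt_j^kp_j$. By (a), outside any neighborhood of $\{x_1,\dots,x_m\}$ the functions $g_k$ are eventually bounded below by a positive constant. Both assertions follow. ∎

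## 3 Trimmed second-order cones

For $L=\mathbb L^n$, the following proposition is essentially due to Sturm and Zhang [13] when $m\le1$ and to Burer and Yang [3] in general. We include a proof that also covers degenerate $L$ and caps whose closures touch.

**Proposition 3.1.** *For a trimmed second-order cone (2.1),*
$$\mathcal{CP}(K)=\{X\in\mathbb S^n_+\mid\langle J,X\rangle\ge0,\ Xa_i\in K\text{ for }i=1,\dots,m\}.\tag{3.1}$$
*In particular, $\mathcal{CP}(K)$ is spectrahedral and $K$ is CP-exposed.*

*Proof.* By the rank-one decomposition of [13] (see [8, Lemma 4.1]),
$$X\in\mathbb S_+(V),\quad\langle J,X\rangle\ge0\quad\Longrightarrow\quad X\in\mathcal{CP}(L\cap V).\tag{3.2}$$
Also $L\cap a_i^\perp\subseteq K$, since a point of $L\cap a_i^\perp$ in another cap could be moved slightly into the $i$th cap.

The inclusion "$\subseteq$" in (3.1) is clear. For the converse, let $X$ generate an extreme ray of the right-hand side. If $Xa_i\in\operatorname{int}K$ for all $i$, that cone agrees with $\mathcal{CP}(L)$ near $X$, so $X=xx^\top$ with $x\in L$. When $m\ge1$, the relation $(a_1^\top x)x\in\operatorname{int}K$ shows that $x$ or $-x$ lies in $K$.

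Otherwise $Xa_i\in\partial K$ for some $i$. For each $k$, put $X_k:=(Xa_k)(Xa_k)^\top/(a_k^\top Xa_k)$, with $X_k:=0$ if $Xa_k=0$. Then $X_k\in\mathcal{CP}(K)$ and $X-X_k\in\mathbb S_+(a_k^\perp)$. If $Xa_i\in\partial L$, then (3.2) applies to $X-X_i$, and we are done.

If $Xa_i\notin\partial L$, then $a_j^\top Xa_i=0$ for some $j\ne i$, and $Y:=X-X_i-X_j\in\mathbb S_+(a_i^\perp\cap a_j^\perp)$. The matrices $X_i$, $X_j$ and $X$ have nonnegative inner product with $J$. Hence, for some $\theta\in[0,1]$, so do
$$X_i+\theta Y\in\mathbb S_+(a_j^\perp)\quad\text{and}\quad X_j+(1-\theta)Y\in\mathbb S_+(a_i^\perp).$$
Both lie in $\mathcal{CP}(K)$ by (3.2). This proves (3.1). Spectrahedral cones are facially exposed [10]. ∎

## 4 Obstructions to facial exposedness

### 4.1 Circumscribed ellipsoids with many contact points

A point of a convex set is *smooth* if at most one supporting hyperplane passes through it.

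**Lemma 4.1.** *Let $q,q'$ be quadratics that are nonnegative on a convex body $D\subseteq\mathbb R^d$, where $d\ge2$ and $q$ is strictly concave. Suppose they have affinely independent common zeros $y_1,\dots,y_{d+1}\in D$, of which $y_1,\dots,y_d$ are smooth. Then $q'$ is a multiple of $q$.*

*Proof.* Let $Q,Q'$ be the homogenized matrices, and put $\hat y_i:=(1,y_i)$. For $i\ne j$, we have $\hat y_j^\top Q\hat y_i=2q((y_i+y_j)/2)>0$. By (2.2) and smoothness, $Q'\hat y_i=\lambda_iQ\hat y_i$ for $i\le d$. The symmetry of $Q'$ forces all $\lambda_i$ to equal one number $\lambda$. Thus $Q'-\lambda Q$ annihilates $\hat y_1,\dots,\hat y_d$, and its form vanishes at $\hat y_{d+1}$. It is therefore zero. ∎

**Lemma 4.2.** *Let $D$ be a CP-exposed planar convex body all of whose points are smooth. If the boundary of a solid ellipse $E\supseteq D$ meets $D$ in at least four points, then $D=E$.*

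*Proof.* Suppose that $Z:=D\cap\partial E$ is not all of $\partial E$. Let $y_1,y_2$ be the ends of a component of $\partial E\setminus Z$, and let $y_3$ be another point of $Z$. With suitable signs, the product of the equations of the line $y_1y_2$ and of the tangent at $y_3$ is nonnegative on $Z$ and vanishes there only at $y_1,y_2,y_3$. Lemma 2.2 gives a quadratic that is nonnegative on $D$ with exactly these three zeros. By Lemma 4.1 it vanishes on all of $Z$, a contradiction. ∎

**Lemma 4.3.** *Let $d\in\{2,3\}$, let $D_k\subseteq\mathbb R^d$ be convex bodies, and let*
$$g_k(z):=\varepsilon_k^{-1}(1-\|z\|^2)+p(z),\tag{4.1}$$
*where $\varepsilon_k\downarrow0$ and $p$ is a quadratic. Suppose that $(D_k,g_k)$ concentrates at distinct points $x_1,\dots,x_{d+2}$ of the unit sphere, the first $d+1$ of which are affinely independent. Suppose also that, for large $k$, all points of $D_k$ in a fixed neighborhood of $\{x_1,\dots,x_d\}$ are smooth. Then $D_k$ is not CP-exposed for large $k$.*

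*Proof.* Lemma 2.3 gives strictly concave quadratics $q_k\ge0$ on $D_k$ with zero sets $Z_k\to\{x_1,\dots,x_{d+2}\}$. Let $p'$ be a quadratic that equals $1$ at $x_{d+2}$ and $0$ at the other $x_i$. Then $(Z_k,p')$ concentrates at $x_1,\dots,x_{d+1}$. A second application of Lemma 2.3 gives quadratics that are nonnegative on $Z_k$, with zero sets $Z_k'\to\{x_1,\dots,x_{d+1}\}$.

If $D_k$ is CP-exposed, some quadratic is nonnegative on $D_k$ with zero set $Z'_k$. For large $k$ it is a multiple of $q_k$ by Lemma 4.1. This contradicts $Z_k'\ne Z_k$. ∎

### 4.2 Cones that are not admissible

The second obstruction needs no smoothness, so it passes to limits.

**Lemma 4.4.** *Let $K$ be admissible, and let $K\cap\Pi$ be a compact two-dimensional slice meeting $\operatorname{int}K$. Suppose that a quadratic is nonnegative on this slice and that its zeros there are $x_1,\dots,x_m$, where $3\le m\le5$ and no three are collinear. Then there is $Q\in\mathbb S^n$ such that $Qx_i\in K^*\cap x_i^\perp$ for all $i$, and not all $Qx_i$ are zero.*

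*Proof.* Take CP-exposed cones $K_k\to K$. Apply Lemmas 2.3 and 2.2 to the slices $K_k\cap\Pi$. We obtain $Q_k\in\mathcal{COP}(K_k)$ whose zero sets in $K_k\cap\Pi$ converge to $\{x_1,\dots,x_m\}$. In particular, $Q_k$ does not annihilate $V:=\operatorname{span}\Pi$.

Scale $Q_k$ so that $Q_k|_V:V\to\mathbb R^n$ has norm $1$. Along a subsequence, these maps converge to a nonzero map, which is the restriction of a symmetric matrix $Q$. The relations (2.2) pass to the limit, and the $x_i$ span $V$. ∎

**Proposition 4.5.** *The cone $\mathbb R^5_+$ and the sets*
$$M_\kappa:=\{(z,u,v)\in\mathbb R^3\mid u\ge z^2,\ v\ge|z|^\kappa\},\qquad\kappa\in\{1,2\},$$
*are not admissible.*

*Proof.* Map a regular pentagon into $\mathbb R^5_+$ by the distances to the lines of its five sides. The image is a slice that is invariant under cyclic shifts. Its vertex $x_i$ vanishes exactly in coordinates $i$ and $i+1$ modulo $5$. The circumscribed circle gives a nonnegative quadratic with these five zeros.

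If $\mathbb R^5_+$ were admissible, we could average the matrix of Lemma 4.4 over the cyclic shifts. This gives $Qx_i=\alpha e_i+\beta e_{i+1}$, where the $e_i$ are the unit vectors and $\alpha,\beta\ge0$ are not both zero. These five vectors have determinant $\alpha^5+\beta^5>0$. But the $x_i$ span a space of dimension $3$, a contradiction.

Next, cut $M_\kappa$ by the plane $u+v=2$. On this compact section, $|z|\le1$ and $uv\ge\min\{u,v\}\ge z^2$. The zeros of $uv-z^2$ there are
$$x=(0,0,2),\qquad x'=(0,2,0),\qquad y_\pm=(\pm1,1,1).$$
If $M_\kappa$ is admissible, Lemma 4.4 gives a quadratic $q$ vanishing at these points whose gradients are inner normals, not all zero:
$$\nabla q(x)=(0,\xi,0),\quad\nabla q(x')=(\zeta,0,\eta),\quad\nabla q(y_\pm)=\alpha_\pm(\mp2,1,0)+\beta_\pm(\mp\kappa,0,1).$$
Here $\xi,\alpha_\pm,\beta_\pm\ge0$ and $|\zeta|\le\eta$. Any two zeros $y,y'$ of a quadratic satisfy $(\nabla q(y)+\nabla q(y'))^\top(y-y')=0$. Pairing $x$ with the other three points gives
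$$\xi=\eta=\alpha_\pm+(\kappa+1)\beta_\pm .$$
Since $\nabla q$ is affine and $y_++y_-=x+x'$, we also have $\alpha_++\alpha_-=\xi$ and $\beta_++\beta_-=\eta$. Hence $2\xi=(\kappa+2)\xi$. So $\xi=0$ and all four gradients vanish, a contradiction. ∎

**Corollary 4.6.** *Let $D_1,D_2$ be closed convex semialgebraic sets with nonempty interior and no lines, each of dimension at least $2$. Then $D_1\times D_2$ is not admissible.*

*Proof.* By taking sections, we may assume that both sets are planar. The boundary of each is piecewise analytic and is not a line. It therefore has a corner or a point of positive curvature. Affine rescalings at that point converge to $N_1$ or $N_2$, respectively, where $N_\kappa:=\{(z,v)\mid v\ge|z|^\kappa\}$.

The cone over $N_1\times N_1$ is isomorphic to $\mathbb R^5_+$. The set $N_2\times N_\kappa$ has $M_\kappa$ as a section through its interior. Proposition 4.5 excludes all cases. ∎

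**Corollary 4.7.** *Let $K\subseteq\mathbb R^n$ be admissible and semialgebraic, with $n\ge5$. Then any two distinct facets of $K$ meet in dimension at most $n-3$. In particular, $K$ is not polyhedral.*

*Proof.* Suppose that two facets meet in a face $G$ of dimension $n-2$. Use coordinates $(g,s)\in\operatorname{span}G\times\mathbb R^2$, where $s_1,s_2\ge0$ are the two facet inequalities. The cones $\{(g,s)\mid(g,\varepsilon s)\in K\}$ converge to $G\times\mathbb R^2_+$ as $\varepsilon\downarrow0$. Indeed, all limit points lie in this set. Conversely, the cones contain $G\times\{0\}$, and the two facets supply points $(\varepsilon g_1,1,0)$ and $(\varepsilon g_2,0,1)$.

The limit is the cone over $G_1\times\mathbb R^2_+$, where $G_1$ is a compact base of $G$. Since $\dim G_1=n-3\ge2$, this contradicts Corollary 4.6. ∎

## 5 Curved pieces of the boundary

Throughout this section, $K\subseteq\mathbb R^n$ is CP-exposed. Fix a point of a piece of rank $\rho\ge1$, and let $D$ be the slice by any affine hyperplane through this point that misses the origin. In suitable affine coordinates $(y,u)\in\mathbb R^{n-2}\times\mathbb R$ centered at the point, $D$ is locally given by
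$$u\ge\varphi(y)=A(y)+c(y)+O(\|y\|^4).\tag{5.1}$$
Here $A$ is a positive semidefinite quadratic form of rank $\rho$, and $c$ is a cubic form.

We extend $A$, its bilinear form $A(\cdot,\cdot)$, and $c$ to complex vectors. We call $v$ *null* if $A(v)=0$ and $A(v,\bar v)>0$. After scaling so that $A(v,\bar v)=2$, this means that $\operatorname{Re}v$ and $\operatorname{Im}v$ are $A$-orthonormal.

### 5.1 The cubic term

**Lemma 5.1.** *Let $v$ be null, and let $e$ be a real vector with $A(e,v)=0$. If $c(v)=0$, then $\partial_ec(v)=0$.*

*Proof.* Suppose that $\partial_ec(v)\ne0$. We first show that certain small planar slices are exact ellipses. We then show that their boundaries give non-exposed faces.

Assume $A(v,\bar v)=2$. For small $a\in\mathbb C$, the vector $v+ae-\frac14A(e)a^2\bar v$ is null. Let $v_a$ be its positive multiple with $A(v_a,\bar v_a)=2$. Then $c(v_a)=a\,\partial_ec(v)+O(|a|^2)$. So $c(v_a)$ has winding number $1$ along $|a|=\delta$ for every small $\delta>0$. Fix such a $\delta$.

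For $z\in\mathbb C=\mathbb R^2$, put $P_az:=\operatorname{Re}(\bar zv_a)$, so that $A(P_az)=|z|^2$. For $|a|\le\delta$ and small $\varepsilon>0$, the slice
$$D_{\varepsilon,a}:=\{z\mid(\varepsilon P_az,\varepsilon^2)\in D\}$$
is a smooth convex body with radial function $1-\frac\varepsilon2c(P_a\mathrm e^{i\theta})+O(\varepsilon^2)$. Moreover, $c(P_a\mathrm e^{i\theta})$ is the sum of $\frac14\operatorname{Re}(c(v_a)\mathrm e^{-3i\theta})$ and a first harmonic.

The area of an inscribed triangle, as a function of the arguments of its vertices, has a uniform expansion $S_0+\varepsilon S_1+O(\varepsilon^2)$. The term $S_0$ is maximal exactly at the triples $\theta,\theta\pm2\pi/3$. At such a triple,
$$S_1=-\tfrac{3\sqrt3}{16}\operatorname{Re}\big(c(v_a)\mathrm e^{-3i\theta}\big).$$
Every limit of maximum-area triangles as $\varepsilon\downarrow0$ maximizes $S_1$ among the maximizers of $S_0$. Hence the complex product of the three vertices of a maximum-area triangle tends to $-c(v_a)/|c(v_a)|$, uniformly on $|a|=\delta$.

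Let $\varepsilon$ be small. If the maximum-area triangle were unique for every $|a|\le\delta$, this product would be a continuous nonvanishing function on the disc, with winding number $1$ on the boundary. That is impossible. So some $D_{\varepsilon,a}$ has two maximum-area triangles.

Apply an affine map taking the minimum-area ellipse containing this body to the unit disc. By John's theorem [4], there are contact points $z_j$ and weights $w_j>0$ with $\sum w_jz_j=\sum w_jz_j^2=0$. These equations require at least three points, and three points satisfying them form an equilateral triangle. If there were no further contact point, that triangle would be the unique one of maximum area in the body. So there are at least four contact points, and $D_{\varepsilon,a}$ is an ellipse by Lemma 4.2.

By Lemma 2.2 with $p=0$, some quadratic $q\ge0$ on $D$ vanishes exactly on the boundary of this ellipse. There $\nabla q=(\partial_uq)(-\nabla\varphi,1)$. Choose real vectors $e_a$ with $A(e_a,v_a)=0$ and $e_a\to e$ as $a\to0$. Taking the component of $\nabla q$ along $e_a$ and dividing by $\varepsilon^2$, we obtain affine functions $\lambda,\mu$ of $z$ with
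$$\lambda(z)\big(\partial_{e_a}c(P_az)+O(\varepsilon)\big)=\mu(z)\qquad(z\in\partial D_{\varepsilon,a}).$$
Here $\lambda$ is the restriction of $\partial_uq$. It is nonzero, since otherwise $\nabla q$, and hence $q$, would vanish on the plane of the ellipse.

Normalize $\lambda$, and let $\delta$ and $\varepsilon$ tend to zero. A subsequential limit gives affine functions $\lambda\ne0$ and $\mu$ with $\lambda(z)\,\partial_ec(P_0z)=\mu(z)$ on the unit circle. The trigonometric polynomial $\partial_ec(P_0\mathrm e^{i\theta})$ has second harmonic $\frac12\operatorname{Re}(\partial_ec(v)\mathrm e^{-2i\theta})\ne0$. Thus the left-hand side has degree at least $2$, while the right-hand side has degree at most $1$. This is a contradiction. ∎

Lemma 5.1 does not exclude the cube of a linear form. For that case we use an explicit configuration.

**Lemma 5.2.** *For every nonzero linear form $\ell$ on $\mathbb R^3$, there is a quadratic $p$ such that $\ell^3+p$ is nonnegative on the unit sphere and has exactly five zeros there. These zeros are not coplanar.*

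*Proof.* On the ellipsoid $x^2+y^2=t(42-5t)$, the cubic
$$f:=4(x-3-3t)^2+(1-t)^2(6-5t)$$
satisfies the identity
$$tf=(1-t)^2y^2+\big((1+t)x-12t\big)^2 .$$
We have $t>0$ on the ellipsoid except at the origin, where $f=42$. So $f\ge0$ on the ellipsoid. Its zeros satisfy $x=12t/(1+t)$, together with $t=1$ or $y=0$. In the latter case, $(5t-7)(t-2)(t-3)=0$. The zeros $(t,x,y)$ are therefore
$$(1,6,\pm1),\quad(7/5,7,0),\quad(2,8,0),\quad(3,9,0).$$
The cubic part of $f$ is $-5t^3$. Identify the ellipsoid affinely with the unit sphere so that the linear part of $t$ becomes a negative multiple of $\ell$, and rescale $f$. ∎

**Proposition 5.3.** *If $\rho\ge3$, then $c(v)=0$ for every null vector $v$.*

*Proof.* Restrict $y$ to a three-dimensional subspace containing $\operatorname{Re}v$ and $\operatorname{Im}v$ on which $A$ is positive definite. Choose coordinates $z$ on it with $A=\|z\|^2$.

Suppose that $c$ does not vanish identically on the complex projective conic $A=0$. Then it has six zeros on the conic, counted with multiplicity. They come in conjugate pairs, and none is real. By Lemma 5.1, each has multiplicity at least $2$. Hence they form a single pair, of multiplicity $3$. The line through this pair is real, so
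$$c=\ell^3+\|z\|^2\ell'$$
for real linear forms $\ell\ne0$ and $\ell'$. By Lemma 5.2, there is a quadratic $p$ such that $c+p\ge0$ on the unit sphere, with five non-coplanar zeros.

The slices $D_\varepsilon:=\{z\mid(\varepsilon z,\varepsilon^2)\in D\}$ are smooth convex bodies converging to the unit ball. By (5.1),
$$\varepsilon^{-1}(1-\|z\|^2)\ge c(z)+O(\varepsilon)\quad\text{on }D_\varepsilon,\quad\text{with equality on }\partial D_\varepsilon.\tag{5.2}$$
The left-hand side tends to $+\infty$ locally uniformly in the open ball. So the functions (4.1) concentrate at the five zeros. This contradicts Lemma 4.3. ∎

We can now settle the smooth case.

**Theorem 5.4.** *Let $K\subseteq\mathbb R^n$ be a proper cone with $n\ge5$.*

*(i) If $K$ is CP-exposed, then every piece of rank $n-2$ lies in the boundary of a cone linearly isomorphic to $\mathbb L^n$.*

*(ii) If $\partial K\setminus\{0\}$ is a $C^\infty$ hypersurface, then $K$ is CP-exposed if and only if it is linearly isomorphic to $\mathbb L^n$.*

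*Proof.* For (i), Proposition 5.3 shows that $A$ divides $c$ at every point. Theorem 2.1 gives a nondegenerate quadric near each point, and by connectedness it is the same quadric throughout. It has Lorentzian signature because its second fundamental form is definite.

For (ii), let $K$ be CP-exposed, and let $D$ be a compact base. A point of $D$ farthest from a given point has a definite second fundamental form. Let $U$ be a component of the open set of boundary points with this property. By (i), $U$ lies in a nondegenerate quadric. The second fundamental form of that quadric is definite at all of its points, so $U$ is also closed in $\partial D$. Thus $U=\partial D$, and $D$ is an ellipsoid. The converse is Proposition 3.1. ∎

### 5.2 Pieces of lower rank

In the coordinates (5.1), the normal at the boundary point over $y$ is the affine function
$$N(y):(y',u)\mapsto u-\varphi(y)-\varphi'(y)(y'-y).$$
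We regard it as an element of $K^*$. Its derivatives are $\partial_wN(y)=-\varphi''(y)(w,y'-y)$. So $N$ has constant rank $\rho$, and $V_1(y):=\operatorname{span}\{N(y),\partial_wN(y)\mid w\in\mathbb R^{n-2}\}$ has dimension $\rho+1$.

Let $F(y):=K\cap N(y)^\perp$. For $x\in F(y)$, the function $N(\cdot)^\top x$ is minimal at $y$, so $x\in V_1(y)^\perp$. The face $F(y)$ also contains the boundary points over a level set of $N$, which has dimension $n-2-\rho$. Therefore
$$\operatorname{span}F(y)=V_1(y)^\perp.\tag{5.3}$$
The map $F$ is closed-valued and outer semicontinuous, so it is continuous on a dense set [12, Theorem 5.55]. We call its points of continuity *generic*.

**Lemma 5.5.** *(i) There is a linear form $\lambda$ on $\ker A$ with $\partial_ec=\lambda(e)A$ for all $e\in\ker A$.*

*(ii) If $\rho\ge2$, then the normals along the piece lie in a fixed subspace $V$ of dimension $\rho+2$, and $V^\perp$ does not meet the piece.*

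*Proof.* (i) For $e\in\ker A$, the nonnegative function $\varphi''(\cdot)(e,e)$ vanishes at $0$, and so does its derivative. By polarization, $\partial_{e'}\partial_ec=0$ for all $e,e'\in\ker A$. Thus $\partial_ec$ is a quadratic form on the quotient by $\ker A$. This settles the case $\rho=1$.

Let $\rho\ge2$, and let $v$ be null. For $\tau\in\mathbb C$, the vector $v+\tau e$ is null, and
$$c(v+\tau e)=c(v)+\tau\,\partial_ec(v),\qquad\partial_ec(v+\tau e)=\partial_ec(v).$$
If $\partial_ec(v)\ne0$, a suitable $\tau$ contradicts Lemma 5.1. So $\partial_ec$ vanishes on all null vectors, and it is a multiple of $A$.

(ii) The space $V_1(y)^\perp$ is spanned by the points of the tangent hyperplane over $y+\ker\varphi''(y)$. At the point over $y+e$, part (i) shows that $\partial_w\partial_{w'}N$ takes the value
$$\varphi''(w,w')-\varphi'''(w,w',e)=(1-\lambda(e))\,\varphi''(w,w').$$
Hence
$$\partial_w\partial_{w'}N\equiv\varphi''(w,w')\,\eta\pmod{V_1},$$
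where $\eta:=\partial_{w_0}^2N/\varphi''(w_0,w_0)$ for a fixed $w_0\notin\ker A$. The functional $\eta(y)$ equals $1$ at the boundary point over $y$. So $V:=V_1+\mathbb R\eta$ has dimension $\rho+2$ and does not annihilate that point.

Differentiating once more gives $\varphi''(w,w)\,\partial_{w'}\eta\equiv\varphi''(w,w')\,\partial_w\eta\pmod V$. Since $\rho\ge2$, for each $w'$ we can choose $w$ with $\varphi''(w,w')=0<\varphi''(w,w)$. Thus $\partial_{w'}\eta\in V$. All derivatives of the generators of $V$ lie in $V$, so $V$ is constant. ∎

**Lemma 5.6.** *If $K$ is semialgebraic, then every piece of rank $\rho\ge1$ satisfies $\rho\ge n-3$.*

*Proof.* Center (5.1) at a generic point. Write $y=(z,s)$ with $z\in\mathbb R^\rho$ and $A=\|z\|^2$. Let $t$ be the homogenizing coordinate, and put $x:=(t,s)$. By (5.3), $F(0)$ spans the $x$-space. With $m(x):=t-\lambda(s)$, Lemma 5.5(i) gives
$$N(\tau,0)=u-2\tau^\top z+\|\tau\|^2m(x)+O\big(\|\tau\|^2\|z\|+\|\tau\|^3\|x\|\big).\tag{5.4}$$
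This Taylor expansion may be differentiated in $\tau$.

We claim that $K_\varepsilon:=\{(x,z,u)\mid(x,\varepsilon z,\varepsilon^2u)\in K\}$ converges as $\varepsilon\downarrow0$ to
$$K_0:=\{(x,z,u)\mid x\in F(0),\ u-2\tau^\top z+\|\tau\|^2m(x)\ge0\text{ for all }\tau\}.$$
All limit points lie in $K_0$, because $K$ is closed and $N(\varepsilon\tau,0)\in K^*$. In particular, $m\ge0$ on $F(0)$. So $K_0$ is the closed cone over
$$\{(z,u)\mid u\ge\|z\|^2\}\times\{x\in F(0)\mid m(x)=1\}.\tag{5.5}$$

Conversely, fix $x\in F(0)$ and $\tau$. By genericity, there are points $(x_\varepsilon,\varepsilon z_\varepsilon,\varepsilon^2u_\varepsilon)\in F(\varepsilon\tau,0)$ with $x_\varepsilon\to x$. They are annihilated by $N$ and its first derivatives at $(\varepsilon\tau,0)$. By (5.4), this gives $z_\varepsilon\to m(x)\tau$ and $u_\varepsilon\to m(x)\|\tau\|^2$. These limit points generate $K_0$ as a closed convex cone, which proves the claim.

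Thus the product (5.5) is admissible. Its factors have dimensions $\rho+1\ge2$ and $n-2-\rho$. Corollary 4.6 gives $n-2-\rho\le1$. ∎

**Proposition 5.7.** *Let $K\subseteq\mathbb R^n$ be semialgebraic and CP-exposed, with $n\ge5$. For every piece $S$ of positive rank, there is a quadratic cone $L$ of rank $n$ or $n-1$ that coincides with $K$ near every point of $S$.*

*Proof.* It suffices to show that $S$ lies locally in a quadric of rank $\rho+2$. Convexity then determines the signature and the side, and connectedness gives a single $L$. By Lemma 5.6 and Theorem 5.4(i), only the case $\rho=n-3\ge2$ remains.

In this case, $V^\perp$ in Lemma 5.5(ii) is a line that is tangent to $S$ everywhere and disjoint from it. Choose the slicing hyperplane parallel to this line, and let $s$ be the coordinate along it. Then $D$ is locally
$$\{(z,s,u)\mid u\ge\varphi(z)\},$$
where $\varphi$ has positive definite Hessian in $z\in\mathbb R^\rho$. By Theorem 2.1, it suffices to prove that $A$ divides $c$ everywhere. For $\rho\ge3$, this follows from Proposition 5.3.

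Let $\rho=2$. By continuity, it suffices to consider a generic point, which we place over $z=0$ with $A=\|z\|^2$. Suppose that $A$ does not divide $c$. After a rotation, $c\equiv-\sigma z_1^3$ modulo $A$, with $\sigma>0$. So there is a quadratic $p$ with
$$c+p=\sigma z_1^2\big(\tfrac12-z_1\big)\quad\text{on the unit circle}.$$
The closed interval $I(z):=\{s\mid(z,s,\varphi(z))\in D\}$ has nonempty interior, and it is not $\mathbb R$ because $K$ is pointed. After an affine change of $s$, we have $\max I(0)=\frac12$ and $-2\in I(0)$. By genericity and (5.3), for each $\delta>0$ we have $I(z)\supseteq[-\frac32,\frac12-\delta]$ when $z$ is small.

Consider the slices
$$D'_\varepsilon:=\{z\in\mathbb R^2\mid(\varepsilon z,z_1,\varepsilon^2)\in D\}.$$
The tangent inequalities along $S$ are valid on $D$ and do not involve $s$. Hence $D_\varepsilon'$ lies in the smooth body $D_\varepsilon:=\{z\mid\varphi(\varepsilon z)\le\varepsilon^2\}$, which satisfies (5.2). All limit points of the $D_\varepsilon'$ satisfy $z_1\le\frac12$. For each $\delta>0$ and small $\varepsilon$, the set $D'_\varepsilon$ contains the arc $\partial D_\varepsilon\cap\{z_1\le\frac12-\delta\}$.

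It follows that the functions (4.1) on $D_\varepsilon'$ concentrate at $(0,\pm1)$ and $(\frac12,\pm\frac{\sqrt3}2)$. Near the first two points, $D'_\varepsilon$ coincides with $D_\varepsilon$ and is smooth. This contradicts Lemma 4.3. ∎

## 6 Classification for semialgebraic cones

It remains to determine how the quadrics and facets fit together. We first show that two different quadrics cannot be adjacent.

**Lemma 6.1.** *Let $D\subseteq\mathbb R^{n-1}$ be a compact base of a CP-exposed cone $K$, and let $L_1\ne L_2$ be quadratic cones of rank at least $4$. There is no nonempty open subset of $\partial D$ of the form $S_1\sqcup R\sqcup S_2$ such that:*

- *$R$ is a smooth manifold of dimension $n-3$ that avoids the lineality spaces of $L_1$ and $L_2$;*
- *each $S_i$ is open in $\partial D$, its closure contains $R$, and $K$ coincides with $L_i$ near each of its points.*

*Proof.* Suppose that such a set exists. Let $q_i\ge0$ be the quadratic inequality of $L_i$ in the hyperplane of $D$. At $x_0\in R$, write $q_i(x_0+h)=u_i(h)-A_i(h)$ with $u_i$ linear. The form $A_i$ is positive semidefinite of rank at least $2$ on $\ker u_i$. Both inequalities $u_i(x-x_0)\ge0$ hold on $D$, as limits of supporting inequalities.

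*Case 1: $u_1,u_2$ are linearly independent at some $x_0\in R$.* Near $x_0$, we have $R=\{q_1=q_2=0\}$, and $S_1$ is open and closed in $\{q_1=0\}\setminus R$. The inequality $u_2\ge0$ excludes the half on which $q_2<0$. The same holds with the indices exchanged. So $D=\{q_1\ge0,\ q_2\ge0\}$ near $x_0$.

Choose $h\in\ker u_1\cap\ker u_2$ with $A_1(h),A_2(h)>0$. Choose $h_1,h_2$ with $u_i(h_j)=\delta_{ij}A_i(h)$. The sets
$$\{(z,u,v)\mid x_0+\varepsilon zh+\varepsilon^2(uh_1+vh_2)\in D\}$$
converge to $M_2$. This contradicts Proposition 4.5.

*Case 2: $u_1,u_2$ are positively proportional at every point of $R$.* The normal cone at a boundary point is generated by limits of normals at nearby smooth points [11, Theorem 25.6]. Hence $\partial D$ is $C^1$ near $R$.

Fix $x_0\in R$ and $o\in\operatorname{int}D$. Choose a two-dimensional subspace $W\subseteq\ker u_1$ on which $A_1$ and $A_2$ are positive definite and which contains a vector $w$ not tangent to $R$. Near $x_0$, neither quadric meets $x_0+W$ at another point. By convexity, $(x_0+W)\cap D=\{x_0\}$. So the slices by the planes $\Pi:=x_0+\varepsilon(o-x_0)+W$ shrink to $x_0$.

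For small $\varepsilon$, the line through $x_0+\varepsilon(o-x_0)$ with direction $w$ meets $\partial D$ on both sides of $R$. Thus $\Pi$ meets $S_1$ and $S_2$. The two quadrics are distinct and irreducible. After a small perturbation, $\Pi$ therefore contains a point of $S_1$ with $q_2\ne0$ and a point of $S_2$ with $q_1\ne0$.

The closed curve $\Pi\cap\partial D$ meets $R$ in at least two points, and the two ellipses $\Pi\cap\{q_i=0\}$ are tangent at both. As in the proof of Lemma 4.1, this gives $q_2=\lambda q_1+\sigma\ell^2$ on $\Pi$, with $\lambda>0$ and $\ell$ affine. Exchanging indices if necessary, assume $\sigma\ge0$. Then the ellipse $\Pi\cap\{q_2\ge0\}$ contains $\Pi\cap D$, shares a boundary arc with it, and differs from it. This contradicts Lemma 4.2. ∎

We are ready to prove the main result.

**Theorem 6.2.** *Let $K\subseteq\mathbb R^n$ be a proper semialgebraic cone with $n\ge5$. Then $\mathcal{CP}(K)$ is facially exposed if and only if $K$ is a trimmed second-order cone.*

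*Proof.* Sufficiency is Proposition 3.1. Suppose that $K$ is CP-exposed. Outside a closed semialgebraic cone of dimension at most $n-2$, its boundary is a finite union of semialgebraic pieces. Pieces of rank $0$ lie in facets, and there are finitely many facets $F_i=K\cap a_i^\perp$, where $a_i\in K^*$.

By Corollary 4.7, $K$ is not polyhedral, so some piece has positive rank. Let $L$ be its quadratic cone from Proposition 5.7, and let $\Lambda$ be the lineality space of $L$. Then $\dim\Lambda\le1$. Let $\Sigma$ be a component of
$$(\partial L\setminus\Lambda)\cap\{x\mid a_i^\top x>0\text{ for all }i\}$$
that contains an open part of this piece.

*Step 1: $\overline\Sigma\subseteq\partial K$.* Let $\Omega\ne\emptyset$ be the interior of $\Sigma\cap\partial K$ relative to $\Sigma$. Suppose that $\Omega$ is not dense in $\Sigma$. Then the boundary of $\overline\Omega\cap\Sigma$ in $\Sigma$ separates $\Sigma$, so it has codimension $1$.

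Triangulate the boundary of a compact base of $K$ compatibly with the pieces and with this separating set. Take an open simplex $R$ of codimension $1$ in the separating set. The two adjacent top-dimensional simplices lie in pieces of positive rank, because $R$ meets no facet. One of them meets $\Omega$, so its quadratic cone is $L$. The other has a different quadratic cone, since otherwise $R\subseteq\Omega$ by invariance of domain. Near a general point of $R$, this contradicts Lemma 6.1.

*Step 2: the points on two facets form a small set.* Put $B:=\overline\Sigma\cap\bigcup_{i\ne j}(F_i\cap F_j)$. By Corollary 4.7, each $G=F_i\cap F_j$ has dimension at most $n-3$.

If the quadratic form of $L$ does not vanish on $\operatorname{span}G$, then $\dim(G\cap\partial L)\le n-4$. If it does vanish, then $\operatorname{span}G$ has dimension at most $1$ modulo $\Lambda$. Consequently,
$$B=B_0\cup B_1,\qquad\dim B_0\le n-4,\tag{6.1}$$
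where $B_1$ is empty if $\Lambda=\{0\}$, and otherwise lies in finitely many two-dimensional subspaces containing $\Lambda$.

*Step 3: the facets bordering $\Sigma$ are full sections of $L$.* Put $W_i:=(\partial L\setminus\Lambda)\cap a_i^\perp$. Let $I$ be the set of $i$ such that $a_i^\perp$ meets $\operatorname{int}L$ and $O_i:=(W_i\cap\overline\Sigma)\setminus B$ is nonempty. For $i\in I$, the set $W_i$ is a manifold of dimension $n-2$.

At $x\in O_i$, all other facet inequalities are strict. Near $x$, the part of $\partial L$ on the positive side of $a_i^\perp$ is connected and meets $\Sigma$. Hence
$$\overline\Sigma=\partial L\cap\{x'\mid a_i^\top x'\ge0\}\quad\text{near }x.\tag{6.2}$$
In particular, $O_i$ is open and closed in $W_i\setminus B$.

Suppose that $\Lambda$ is a line contained in $a_i^\perp$. The image of $O_i$ in $\mathbb R^n/\Lambda$ has dimension $n-3$. By (6.1), the image of $B$ has dimension at most $n-4$. So some line $x+\Lambda$ with $x\in O_i$ avoids $B$. It then lies in $O_i\subseteq K$, which contradicts pointedness.

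Therefore $\Lambda\cap a_i^\perp=\{0\}$. The cone $L\cap a_i^\perp$ is isomorphic to $\mathbb L^{n-1}$, and $W_i$ is connected. By (6.1), $B\cap W_i$ has codimension at least $2$ in $W_i$, so $O_i=W_i\setminus B$. Taking closures and convex hulls gives
$$W_i\subseteq\overline\Sigma\quad\text{and}\quad L\cap a_i^\perp\subseteq K\qquad(i\in I).\tag{6.3}$$

*Step 4: the caps indexed by $I$ are disjoint.* Fix $o\in\operatorname{int}K\cap\operatorname{int}L$, which exists by Proposition 5.7. If two caps overlapped, a segment from $o$ to a general point of the overlap would cross their hyperplanes at different points. The later crossing would lie in $K$ by (6.3), yet violate the other facet inequality.

*Step 5: $K$ equals $K':=L\cap\{x\mid a_i^\top x\ge0,\ i\in I\}$.* The closed set
$$T:=\overline\Sigma\cup\bigcup_{i\in I}(L\cap a_i^\perp)$$
lies in $\partial K\cap\partial K'$. Let $E$ be the union of $\Lambda$, $B$, and those sets $L\cap a_i^\perp$ that miss $\operatorname{int}L$. The latter have dimension at most $2$, so $\dim E\le n-3$.

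We check that $T$ contains a neighborhood in $\partial K'$ of each $x\in T\setminus E$.

- If $x\in\Sigma$, this is clear.
- If $x\in\overline\Sigma\setminus\Sigma$, then $x\in O_i$ for some $i\in I$, and (6.2) applies.
- Otherwise, (6.3) gives $x\in a_i^\perp\cap\operatorname{int}L$ for some $i\in I$. By Step 4, no other inequality of $K'$ is active at $x$, so $\partial K'$ agrees with $a_i^\perp$ near $x$.

The boundary $\partial K'$ is homeomorphic to $\mathbb R^{n-1}$, so $\partial K'\setminus E$ is connected and dense in it. Hence $\partial K'=T\subseteq\partial K$. The connected set $\operatorname{int}K$ contains $o\in\operatorname{int}K'$ and misses $\partial K'$, so $K\subseteq K'$. Since $K'$ is neither a subspace nor a half-space, it is the convex hull of its boundary [11, Theorem 18.4]. Thus $K'\subseteq K$. By Step 4, $K=K'$ is a trimmed second-order cone. ∎

## 7 Consequences and low-dimensional cones

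Nishijima [7] observed that facial exposedness and spectrahedrality of $\mathcal{CP}(K)$ coincide over symmetric cones. In dimension at least five, the same holds over all proper semialgebraic cones.

**Corollary 7.1.** *Let $n\ge5$.*

*(i) For a proper semialgebraic cone $K\subseteq\mathbb R^n$, facial exposedness, niceness, amenability and spectrahedrality of $\mathcal{CP}(K)$ are equivalent. None of them holds if $K$ is polyhedral.*

*(ii) The CP-exposed cones are nowhere dense among all proper cones in $\mathbb R^n$.*

*Proof.* Spectrahedral cones are amenable, amenable cones are nice, and nice cones are facially exposed; see [5]. Theorem 6.2 and Proposition 3.1 close the cycle. Polyhedral cones are dense among proper cones, and by Corollary 4.7 they lie outside the closure of the CP-exposed cones. This gives the remaining assertions. ∎

The local statement in Theorem 5.4 also applies to cones that are neither semialgebraic nor everywhere smooth.

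**Example 7.2.** Let $n\ge5$ and $1\le p\le\infty$. The cone $\{x\mid x_1\ge\|x_{2:n}\|_p\}$ is CP-exposed only for $p=2$. The cases $p=1,\infty$ are polyhedral. For $1<p<\infty$, the part of the unit sphere in the open positive orthant has a definite second fundamental form. If the cone is CP-exposed, Theorem 5.4(i) places this part and its closure in a quadric whose second fundamental form is definite everywhere. Near a unit vector, the closure contains the curve $y_1=1-y_2^p/p+o(y_2^p)$, $y_2\ge0$, in a coordinate plane. This forces $p=2$.

Some restriction on the dimension is necessary in both theorems.

**Example 7.3.** The cone $\mathcal{CP}(\mathbb R^4_+)$ is the doubly nonnegative cone [6], so $\mathbb R^4_+$ is CP-exposed. It is not trimmed, because a trimmed cone in $\mathbb R^4$ is isomorphic to $\mathbb L^4$ or has a face isomorphic to $\mathbb L^3$. The bound $n\ge5$ in Theorem 6.2 is therefore sharp.

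**Example 7.4.** Let $D:=\{(x,y)\mid0\le x\le1,\ y^2\le x-x^3\}$. This strictly convex body is bounded by an oval of a nonsingular cubic curve, so it is smooth and is not an ellipse. We show that it is CP-exposed.

Every proper face of $\mathcal{CP}(\widehat D)$ lies in the face exposed by a nonzero quadratic $q\ge0$ on $D$. If $q$ has an interior zero, then it is nonnegative on $\mathbb R^2$, and its zero set in $D$ is a point or a chord. Otherwise, each zero is an intersection with the cubic of multiplicity at least $2$, so Bézout's theorem allows at most three zeros.

In both cases, every nonzero proper subface is generated by one point or by two boundary points. Faces of the first kind are exposed by [8, Lemma 2.9]. Faces of the second kind are exposed by the product of the two tangent inequalities. Thus Theorem 5.4(ii) fails for $n=3$.

We do not know whether Theorem 5.4(ii) holds for $n=4$. The classification of CP-exposed cones without any semialgebraicity or smoothness assumption is also left open.

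## References

[1] J.-P. Benzécri. Sur les variétés localement affines et localement projectives. *Bull. Soc. Math. France*, 88:229–332, 1960.

[2] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[3] S. Burer and B. Yang. The trust region subproblem with non-intersecting linear constraints. *Math. Program.*, 149:253–264, 2015.

[4] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant on his 60th Birthday*, pages 187–204. Interscience, 1948.

[5] B. F. Lourenço, V. Roshchina, and J. Saunderson. Amenable cones are particularly nice. *SIAM J. Optim.*, 32:2347–2375, 2022.

[6] J. E. Maxfield and H. Minc. On the matrix equation $X'X=A$. *Proc. Edinburgh Math. Soc.*, 13:125–129, 1962.

[7] M. Nishijima. Classification of facial exposedness of completely positive cones over symmetric cones. arXiv:2608.27062, 2026.

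[8] M. Nishijima and B. F. Lourenço. Facial structure of copositive and completely positive cones over a second-order cone. arXiv:2502.04006, 2025.

[9] K. Nomizu and T. Sasaki. *Affine Differential Geometry*. Cambridge University Press, 1994.

[10] M. Ramana and A. J. Goldman. Some geometric results in semidefinite programming. *J. Global Optim.*, 7:33–50, 1995.

[11] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[12] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

[13] J. F. Sturm and S. Zhang. On cones of nonnegative quadratic functions. *Math. Oper. Res.*, 28:246–267, 2003.

[14] Q. Zhang. Completely positive cones: are they facially exposed? *Linear Algebra Appl.*, 558:195–204, 2018.
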